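# EXACT MINIMAX RISK AND SHARP ADAPTATION FOR MIXED POISSON PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the density $f$ of the random intensity of $n$ i.i.d. mixed Poisson processes observed up to time $T$. On Sobolev–Laguerre balls of any order $s>0$ and squared radius $K$, we determine the asymptotic minimax $\mathbb L^2$-risk, constant included, at all observation times for which uniformly consistent estimation is possible. These are the times such that $T\log n\to\infty$. If $T=o(n^{2/(2s+1)})$, in particular if $T$ is fixed, the risk is equivalent to $K\{\frac T2\log(n/T^{s+1/2})\}^{-s}$. For longer times it is of order $n^{-2s/(2s+1)}$, with a constant of Pinsker type. One estimator, based on the Hankel transform and depending on neither $s$ nor $K$, attains all these constants.

**Keywords.** Mixed Poisson process. Hankel transform. Exact minimax constant. Sharp adaptation.

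**AMS Classification.** 62G07 - 62C20.

## 1. INTRODUCTION

Let $C_1,\dots,C_n$ be i.i.d. positive random variables with unknown density $f\in\mathbb L^2=\mathbb L^2((0,\infty))$. They are seen only through the counts $X_j=N_j(C_jT)$, where the $N_j$ are independent standard Poisson processes, independent of the $C_j$. Thus

$$\mathbb P(X_j=k)=\alpha_k(f):=\int_0^\infty p_k(x)f(x)dx,\qquad p_k(x)=e^{-Tx}\frac{(Tx)^k}{k!}.$$

Let $L_k$ be the Laguerre polynomials, and let $\theta_k(f)$ be the coefficients of $f$ in the orthonormal basis $\varphi_k(x)=\sqrt2L_k(2x)e^{-x}$. For $s,K>0$, set

$$|f|_s^2=\sum_{k\ge0}k^s\theta_k^2(f),\qquad \mathcal F=\{f\in\mathbb L^2:\ f\text{ is a density},\ |f|_s^2\le K\}.$$

We study the joint dependence on $n$ and $T$ of

$$\mathcal R(n,T)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|^2.$$

Comte and Genon-Catalot (2013) prove oracle inequalities for two Laguerre projection estimators in this model. For $T=1$, their bound on $\mathcal F$ is $(3+o(1))K(\log16/\log n)^s$. The published version (2015) adds a lower bound on the rate for fixed $T$. For large $T$, they substitute $X_j/T$ for $C_j$, which gives the order $n^{-s/(s+1)}+T^{-2s/(s+5)}$ under moment conditions.

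More is known when $f$ has a given compact support. For fixed $T$, Hengartner (1997) finds rates which are powers of $\log\log n/\log n$, and Roueff and Rydén (2005) obtain the exact constant on classes defined by polynomial approximation. For growing $T$, the closest result is due to Fathallah (2026). On a ball of compactly supported $C^2$ densities, and provided $T/\log(e+n/T^{5/2})\to\infty$, the minimax risk is shown there to have order $n^{-4/5}+\{T\log(e+n/T^{5/2})\}^{-2}$. Lee and Kennedy (2026) find the corresponding pointwise rates for $s$-Hölder binomial mixing densities. The threshold $n^{2/(2s+1)}$ and the factor $\log(n/T^{s+1/2})$ therefore already appear in these two papers, whose minimax bounds hold up to constants and for known smoothness.

We obtain the exact constants, on the half-line, for all $s>0$ and all $T$ with $T\log n\to\infty$, and we attain them adaptively. No boundedness or moment condition is added to the definition of $\mathcal F$.

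In Section 2, we show that the Hankel transform of $f$ has an unbiased estimator with explicit covariance. For fixed $T$, a spectral cut-off is then asymptotically minimax and

$$\mathcal R(n,T)\sim K\Big(\frac2{T\log n}\Big)^s$$

(Theorem 2.1). The bias dominates, as in the sharp deconvolution results of Efromovich (1997) and Butucea and Tsybakov (2008).

Section 3 deals with general $T$. We shrink the same estimator by blocks, following an idea of Efromovich (1985), and prove an oracle inequality whose leading constant tends to one (Theorem 3.1). The main result is Theorem 3.2. Its proof uses the filters of Pinsker (1980) and the van Trees method (see Gill and Levit (1995)). Section 4 contains some remarks, Section 5 the proofs, and Section 6 the classical facts that we use.

## 2. ESTIMATION FOR FIXED OR MODERATE $T$

### 2.1. Preliminaries

Let $J_j$ be the Bessel function of order $j$. The Hankel transform

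$$Hh(u)=\int_0^\infty J_0(2\sqrt{ux})h(x)dx$$

extends to a unitary involution of $\mathbb L^2$, and $H\varphi_k=(-1)^k\varphi_k$. Put $\psi_k(u)=L_k(u/T)$, so that $|\psi_k(u)|\le e^{u/(2T)}$.

**Proposition 2.1.** *If $X$ has the Poisson distribution with mean $Tx$, then for $u,v\ge0$,*

$$\mathbb E\psi_X(u)=J_0(2\sqrt{ux}),\tag{1}$$

$$\mathbb E[\psi_X(u)\psi_X(v)]=\sum_{j\ge0}\frac{(uv)^{j/2}}{T^jj!}J_j(2\sqrt{ux})J_j(2\sqrt{vx}).\tag{2}$$

*Moreover, for all $h\in\mathbb L^2$,*

$$T\sum_{k\ge0}\alpha_k^2(h)=\int_0^\infty e^{-u/T}(Hh(u))^2du.\tag{3}$$

Formula (1) is a classical generating function. In quantum optics, it links photon counts to the normally ordered characteristic function (Cahill and Glauber (1969)), which Kiesel *et al.* (2008) invert with a cut-off. Formulas (2) and (3) will give the constants in the upper and lower bounds respectively.

### 2.2. Cut-off estimators

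By (1), $\hat g=n^{-1}\sum_{j=1}^n\psi_{X_j}$ is an unbiased estimator of $g=Hf$. To a bounded, compactly supported filter $\lambda$ we associate the estimator $\hat f_\lambda=H(\lambda\hat g)$. Its risk is

$$\mathbb E\|\hat f_\lambda-f\|^2=\int(1-\lambda)^2g^2+\frac1n\int\lambda^2(u)\operatorname{Var}(\psi_{X_1}(u))du.\tag{4}$$

For $\lambda=1_{[0,U]}$, this estimator is

$$\hat f^{(U)}(x)=\frac1n\sum_{j=1}^n\int_0^UL_{X_j}(u/T)J_0(2\sqrt{ux})du.$$

**Proposition 2.2.** *For every density $f\in\mathbb L^2$ and every $U\ge1$,*

$$\int_U^\infty g^2\le\sum_{k>U/2-4U^{2/3}}\theta_k^2(f)+3\|f\|^2e^{-2U^{1/3}},\tag{5}$$

*and $\mathbb E\|\hat f^{(U)}-f\|^2\le\int_U^\infty g^2+Te^{U/T}/n$.*

From now on $T$ may depend on $n$, and limits are taken as $n\to\infty$, possibly along a subsequence. We write

$$\ell=\log n,\qquad b_0=e^{\sqrt\ell},\qquad U_0=T(\ell-\ell^{2/3}).$$

**Theorem 2.1.** *Assume that $T\log n\to\infty$ and $T\le b_0$. Then, for all $s,K>0$,*

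$$\sup_{f\in\mathcal F}\mathbb E\|\hat f^{(U_0)}-f\|^2\sim\mathcal R(n,T)\sim K\Big(\frac2{T\log n}\Big)^s.$$

The cut-off involves neither $s$ nor $K$, so no selection step is needed in this range.

## 3. ESTIMATION FOR GENERAL $T$

### 3.1. Blockwise shrinkage

We define an estimator $\tilde f$ for all $T$. If $T\le b_0$, we take $\tilde f=\hat f^{(U_0)}$.

Let $T>b_0$. We assume that $n$ is even, since discarding one observation changes none of the equivalents below. Set

$$b_i=b_0(1+1/\ell)^i,\qquad B_0=[0,b_0],\qquad B_i=(b_{i-1},b_i],\quad1\le i\le I,$$

where $I$ is the largest integer such that $b_I\le\min(T\ell,n^2/b_0)$. Denote by $\langle\cdot,\cdot\rangle_i$ and $\|\cdot\|_i$ the scalar product and norm of $\mathbb L^2(B_i)$. Let $\hat g_1,\hat g_2$ be the versions of $\hat g$ computed on the two halves of the sample, so that $\hat g=(\hat g_1+\hat g_2)/2$. Define

$$\sigma_i^2=\frac{e^{b_i/T}\sqrt{b_i}}n,\qquad t_i=\frac{\sigma_i^2}{\ell^3},\qquad\hat\lambda_i=\frac{\langle\hat g_1,\hat g_2\rangle_i}{\|\hat g\|_i^2}1_{\{\langle\hat g_1,\hat g_2\rangle_i>t_i\}}\in[0,1],$$

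and

$$\tilde f=H\Big[\Big(1_{B_0}+\sum_{i=1}^I\hat\lambda_i1_{B_i}\Big)\hat g\Big].$$

**Theorem 3.1.** *There exist $c$ and $n_0$, depending only on $(s,K)$, with the following property. For $n\ge n_0$, $T>b_0$, $f\in\mathcal F$, $J\le I$ and any deterministic filter $\lambda=1_{B_0}+\sum_{i=1}^J\lambda_i1_{B_i}$,*

$$\mathbb E\|\tilde f-f\|^2\le\Big(1+\frac4{\ell^2}\Big)\mathbb E\|\hat f_\lambda-f\|^2+\frac{6\sigma_J^2}\ell+\frac cn.$$

### 3.2. The exact minimax risk

Set

$$\nu=n^{2/(2s+1)},\qquad\Lambda=\log(n/T^{s+1/2}),\qquad m(f)=\int_0^\infty\frac{f(x)}{\sqrt x}dx.$$

The functional $m$ also governs the variance of Laguerre estimators based on direct observations (Comte and Genon-Catalot (2018)). It is bounded on $\mathcal F$ by Lemma 5.1. For $\tau\in(0,\infty]$, with the convention $v/\infty=0$, define

$$\rho_\tau(Q,m)=\inf_{z>0}\Big\{Q\Big(\frac2z\Big)^s+\frac m{2\pi}\int_0^z\big(1-(v/z)^{s/2}\big)^2e^{v/\tau}\frac{dv}{\sqrt v}\Big\},$$

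$$P(\tau)=\sup_{f\in\mathcal F}\rho_\tau\big(K-|f|_s^2,\,m(f)\big).$$

This constant is finite. It is positive because the density $e^{-x}$ has seminorm zero.

**Theorem 3.2.** *Let $s,K>0$.*

**(A)** *If $T\log n\to\infty$ and $T/\nu\to0$, then*

$$\sup_{f\in\mathcal F}\mathbb E\|\tilde f-f\|^2\sim\mathcal R(n,T)\sim K\Big(\frac2{T\log(n/T^{s+1/2})}\Big)^s.$$

**(B)** *If $T/\nu\to\tau\in(0,\infty]$, then*

$$\sup_{f\in\mathcal F}\mathbb E\|\tilde f-f\|^2\sim\mathcal R(n,T)\sim P(\tau)\,n^{-2s/(2s+1)}.$$

For $\tau=\infty$, the minimization in $z$ is explicit:

$$P(\infty)=\Big(\frac{\sqrt2\,s}{\pi(s+1)}\Big)^{\frac{2s}{2s+1}}\sup_{f\in\mathcal F}\Big\{(2s+1)(K-|f|_s^2)\,m(f)^{2s}\Big\}^{\frac1{2s+1}}.$$

The supremum expresses a trade-off. A least favourable density spends part of $K$ on raising the noise level $m(f)$, and the rest on fast oscillations. In case (A), the noise level has no first-order effect and all of $K$ goes to the oscillations.

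The theorem covers the whole range of uniform consistency.

**Corollary 3.1.** *We have $\mathcal R(n,T_n)\to0$ if and only if $T_n\log n\to\infty$. In that case, for all $s,K>0$,*

$$\sup_{T\ge T_n}\frac{\sup_{f\in\mathcal F}\mathbb E\|\tilde f-f\|^2}{\mathcal R(n,T)}\longrightarrow1.$$

## 4. CONCLUDING REMARKS

Compared with the bounds of Comte and Genon-Catalot (2013) on $\mathcal F$, the constant $3(\log16)^s$ for $T=1$ becomes $2^s$, which is optimal. For large $T$, the terms $n^{-s/(s+1)}$ and $T^{-2s/(s+5)}$ become $n^{-2s/(2s+1)}$ and $(T\Lambda)^{-s}$, each with its optimal constant in the regime where it dominates.

Our optimality statements are asymptotic, and the tuning of $\tilde f$ has not been examined numerically. They concern polynomial decay of the Laguerre coefficients. When these decay geometrically, Laguerre projection may be preferable for fixed $T$. Exact constants for such classes, and for unequal observation times, are not treated here.

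## 5. PROOFS

The letter $c$ denotes positive constants which do not depend on $n$ or $T$. In the upper bounds they depend only on $(s,K)$ and on parameters explicitly held fixed. We write $W^s$ for the Hilbert space with squared norm $\|h\|^2+|h|_s^2$.

### 5.1. Proof of Proposition 2.1

Formula (1) is the first identity in (18). Let $\pi_k(\mu)=e^{-\mu}\mu^k/k!$. The Charlier polynomials $k\mapsto\partial_\mu^j\pi_k(\mu)/\pi_k(\mu)$, $j\ge0$, form an orthogonal basis for the Poisson law, with squared norms $j!/\mu^j$. Parseval's identity gives, for bounded $F,G$,

$$\mathbb E_\mu[F(X)G(X)]=\sum_{j\ge0}\frac{\mu^j}{j!}\,\partial_\mu^j\mathbb E_\mu F(X)\;\partial_\mu^j\mathbb E_\mu G(X).$$

Since $\partial_\mu^jJ_0(2\sqrt{\mu t})=(-1)^j(t/\mu)^{j/2}J_j(2\sqrt{\mu t})$, we get (2).

The second identity in (18) reads $Hp_k(u)=T^{-1}e^{-u/T}L_k(u/T)$. Hence the numbers $\sqrt T\alpha_k(h)=\sqrt T\langle Hp_k,Hh\rangle$ are the coefficients of $e^{-u/(2T)}Hh(u)$ in the orthonormal basis $T^{-1/2}e^{-u/(2T)}L_k(u/T)$. This proves (3). $\square$

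### 5.2. Proof of Proposition 2.2

Let $S_D=\operatorname{span}(\varphi_0,\dots,\varphi_D)$. The recurrence

$$2x\varphi_k=(2k+1)\varphi_k-(k+1)\varphi_{k+1}-k\varphi_{k-1}$$

shows that multiplication by $x$ maps $S_D$ into $S_{D+1}$ with norm at most $2D+1$.

Take $p=\lceil U^{2/3}\rceil$ and $D=\lfloor U/2\rfloor-2p$. Every integer $k>D$ satisfies $k>U/2-4U^{2/3}$. In particular, (5) is trivial if $D<0$. Otherwise, the projection $g_D$ of $g$ on $S_D$ satisfies

$$\|g_D1_{(U,\infty)}\|\le U^{-p}\|x^pg_D\|\le\Big(\frac{2D+2p}U\Big)^p\|f\|\le e^{-2p^2/U}\|f\|.$$

Also $\|g-g_D\|^2=\sum_{k>D}\theta_k^2(f)\le\|f\|^2$. The triangle inequality gives (5). The risk bound follows from (4) and $\psi_k^2(u)\le e^{u/T}$. $\square$

### 5.3. Variance bounds

**Lemma 5.1.** *For $f\in\mathcal F$ and $0<\delta\le1$, we have $\|f\|^2\le K+2$ and $\int_0^\delta f(x)x^{-1/2}dx\le c\delta^{s/(2s+2)}$. In particular, $m(f)\le c$.*

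**Proof.** As $|\varphi_k|\le\sqrt2$, we have $\theta_0^2(f)\le2$, which gives the first claim. The projection of $f$ on $S_D$ is bounded by $\sqrt{2(D+1)}\|f\|$. With $D=\lceil\delta^{-1/(s+1)}\rceil$, this gives

$$\|f1_{(0,\delta)}\|\le c(\sqrt{\delta D}+D^{-s/2})\le c\delta^{s/(2s+2)}.$$

By Cauchy–Schwarz, the same bound holds for $\int_{\delta/2}^\delta f(x)x^{-1/2}dx$. Sum over dyadic intervals. $\square$

**Lemma 5.2.** *Let $\kappa=\min\{1/8,s/(4s+4)\}$. For $f\in\mathcal F$, $b\ge1$ and $h\in\mathbb L^2$ supported in $[0,b]$,*

$$\int_0^b\mathbb E\psi_{X_1}^2(u)du\le ce^{b/T}\sqrt b,\qquad\mathbb E\langle h,\psi_{X_1}\rangle^2\le ce^{b/T}b^{1/2-\kappa}\|h\|^2.\tag{6}$$

*If $T/\nu\to\tau\in(0,\infty]$ and $\lambda$ is bounded with compact support, then uniformly on $\mathcal F$,*

$$\frac{\nu^s}n\int\lambda^2(u/\nu)\,\mathbb E\psi_{X_1}^2(u)du=\frac{m(f)}{2\pi}\int\lambda^2(v)e^{v/\tau}\frac{dv}{\sqrt v}+o(1).\tag{7}$$

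**Proof.** The first bound follows from (2), (20) and Lemma 5.1. For the second, let $\|h\|=1$. By (2),

$$\mathbb E\langle h,\psi_{X_1}\rangle^2=\sum_j\frac{(b/T)^j}{j!}\int fR_j^2,\qquad R_j(x)=\int_0^bh(u)(u/b)^{j/2}J_j(2\sqrt{ux})du.$$

The Hankel transform of order $j$ is unitary, so $\|R_j\|\le1$. By (20), $R_j^2(x)\le c\sqrt{b/x}$. Splitting the integral at $\delta=b^{-1/2}$, we obtain

$$\int fR_j^2\le c\sqrt b\,\delta^{s/(2s+2)}+c\|f\|(b/\delta)^{1/4}\le cb^{1/2-\kappa}.$$

Since $\nu^s/n=\nu^{-1/2}$, the left side of (7) equals $\int f(x)x^{-1/2}\Gamma_n(x)dx$, where

$$\Gamma_n(x)=\sum_j\frac{(\nu/T)^j}{j!}\sqrt{\nu x}\int\lambda^2(v)v^jJ_j^2(2\sqrt{\nu xv})dv.$$

If $\lambda$ vanishes outside $[0,z]$, then (20) bounds the $j$-th term by $c(z\nu/T)^j/j!$. Thus $\Gamma_n$ is uniformly bounded, and by (19) it converges pointwise to the constant $\Gamma=(2\pi)^{-1}\int\lambda^2(v)e^{v/\tau}v^{-1/2}dv$.

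In $\int fx^{-1/2}|\Gamma_n-\Gamma|$, the set $(0,\delta)\cup(1/\delta,\infty)$ contributes at most $c(\delta^{s/(2s+2)}+\sqrt\delta)$. The remaining part tends to zero uniformly in $f$, by Cauchy–Schwarz and dominated convergence. Let $\delta\to0$. $\square$

### 5.4. Proof of Theorem 3.1

For large $n$ we have $I\le3\ell^2$. Put $\xi_r=\hat g_r-g$ for $r=1,2$. Since $b_i\le n^2/b_0$,

$$n^{-2}\|\psi_k\|_i^2\le n^{-2}b_ie^{b_i/T}\le\sigma_i^2b_0^{-1/2}\quad\text{for all }k.$$

We apply Bernstein's inequality (21) with $y=6\ell$ and the variance bounds (6), conditionally on the other half-sample when necessary. With $\omega_i=c\ell\sigma_ib_0^{-\kappa/2}$, we obtain an event $\Omega$ of probability at least $1-n^{-5}$ on which, for all $1\le i\le I$,

$$|\langle\xi_1,h\rangle_i|\le\omega_i\|h\|_i\ \text{ for }h\in\{g,\hat g_2,\xi_2\},\qquad|\langle\xi_2,h\rangle_i|\le\omega_i\|h\|_i\ \text{ for }h\in\{g,\hat g_1\},$$

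and $\|\xi_2\|_i\le c\ell\sigma_i$. As $b_0$ grows faster than any power of $\ell$, for $n\ge n_0$ we have on $\Omega$

$$\omega_i^2\le t_i/\ell^2,\qquad|\langle\xi_1,\xi_2\rangle_i|\le t_i/\ell.$$

We work on $\Omega$. Set $A_i=\|g\|_i^2$ and $\hat A_i=\langle\hat g_1,\hat g_2\rangle_i$. Then

$$|\hat A_i-A_i|\le2\omega_i\sqrt{A_i}+t_i/\ell\le(A_i+2t_i)/\ell.\tag{8}$$

If $\hat A_i\le t_i$, the loss on $B_i$ equals $A_i$, and $A_i\le2t_i$ by (8).

If $\hat A_i>t_i$, then $A_i\ge t_i/2$ by (8), and

$$\|\hat\lambda_i\hat g-g\|_i^2=\min_{r\in\mathbb R}\|r\hat g-g\|_i^2+\frac{\Delta_i^2}{\|\hat g\|_i^2},$$

where

$$\Delta_i=\hat A_i-\langle g,\hat g\rangle_i=\tfrac12\big(\langle\xi_1,\hat g_2\rangle_i+\langle\xi_2,\hat g_1\rangle_i\big).$$

Since $\hat A_i>0$, we have $\|\hat g_1\|_i^2+\|\hat g_2\|_i^2\le4\|\hat g\|_i^2$. Hence $\Delta_i^2/\|\hat g\|_i^2\le2\omega_i^2\le2t_i/\ell^2\le4A_i/\ell^2$.

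In both cases, therefore,

$$\|\hat\lambda_i\hat g-g\|_i^2\le\min_r\|r\hat g-g\|_i^2+2t_i\qquad\text{and}\qquad\|\hat\lambda_i\hat g-g\|_i^2\le(1+4/\ell^2)A_i.$$

Use the first inequality for $i\le J$ and the second for $i>J$. As $2\sum_{i\le J}t_i\le6\sigma_J^2/\ell$, we get on $\Omega$

$$\|\tilde f-f\|^2\le(1+4/\ell^2)\|\hat f_\lambda-f\|^2+6\sigma_J^2/\ell.$$

Finally, $\|\tilde f\|^2\le b_Ie^{b_I/T}\le n^3$ always holds, so $\Omega^c$ contributes at most $c/n$ to the risk. $\square$

### 5.5. Proof of Theorems 2.1 and 3.2: upper bounds

**Case (A).** Let $U=T\Lambda$. We have $\Lambda=(s+\frac12)\log(\nu/T)\to\infty$, so $U=o(\nu)$ and $1/n=o(U^{-s})$. Also $U\to\infty$, because $\Lambda\ge\ell$ when $T\le1$. It suffices to treat separately the subsequences where $T\le b_0$ and where $T>b_0$.

If $T\le b_0$, then $|\log T|\le\sqrt\ell$ for large $n$, so $U_0\sim T\ell\sim U$. Proposition 2.2 bounds the risk by

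$$K(2/U)^s(1+o(1))+\exp(\sqrt\ell-\ell^{2/3}).$$

The last term is $o((b_0\ell)^{-s})$, hence $o(U^{-s})$.

If $T>b_0$, fix $\varepsilon\in(0,1)$ and let $J$ be the largest integer with $b_J\le(1-\varepsilon)U$. For large $n$ we have $0\le J\le I$, and $b_J\sim(1-\varepsilon)U$. Apply Theorem 3.1 with $\lambda=1_{[0,b_J]}$. By (5), the squared bias is at most $K(2/b_J)^s(1+o(1))$. By (6), both the variance and $\sigma_J^2$ are at most

$$ce^{(1-\varepsilon)\Lambda}\sqrt U/n=cU^{-s}\Lambda^{s+1/2}e^{-\varepsilon\Lambda}=o(U^{-s}).$$

Let $\varepsilon\to0$.

**Case (B).** Choose $f_n\in\mathcal F$ and a subsequence along which $\nu^s\mathbb E_{f_n}\|\tilde f-f_n\|^2$ tends to the upper limit $R^*$ of the normalized maximal risk. Extracting again, we may assume that $f_n\to f_*$ weakly in $W^s$ and that $m(f_n)\to m_*$. Put $Q_*=K-|f_*|_s^2\ge0$. Each coefficient of $f_n$ converges, so for any $k_n\to\infty$,

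$$\limsup\sum_{k>k_n}k^s\theta_k^2(f_n)\le Q_*.\tag{9}$$

Fix $0<\varepsilon<z$. Let $\lambda(v)=1$ for $v\le\varepsilon$ and $\lambda(v)=(1-(v/z)^{s/2})_+$ for $v>\varepsilon$. Let $\lambda^{(n)}$ equal $1$ on $B_0$ and $\lambda(b_{i-1}/\nu)$ on $B_i$. For large $n$, this filter is allowed in Theorem 3.1 with $b_J\le2z\nu$, so the remainder terms there are $o(\nu^{-s})$. Moreover,

$$\lambda(u/\nu)\le\lambda^{(n)}(u)\le\lambda\big(u/((1+\varepsilon)\nu)\big).$$

The variance is controlled by the right inequality and (7).

For the bias, write $(1-\lambda(v))^2=\mu([0,v))$, where $\mu$ is a probability measure on $[\varepsilon,z]$. Note that $\mu([0,v))\le(v/z)^s$. By (5), for large $n$,

$$\begin{aligned}\int(1-\lambda^{(n)})^2(Hf_n)^2&\le\int\Big(\int_{\nu t}^\infty(Hf_n)^2\Big)\mu(dt)\\&\le\sum_k\theta_k^2(f_n)\,\mu\big([0,2(1+\varepsilon)k/\nu)\big)+o(\nu^{-s})\\&\le\Big(\frac{2(1+\varepsilon)}{z\nu}\Big)^s\sum_{k>\varepsilon\nu/(2+2\varepsilon)}k^s\theta_k^2(f_n)+o(\nu^{-s}).\end{aligned}$$

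Together with (9), this yields

$$R^*\le Q_*\Big(\frac{2(1+\varepsilon)}z\Big)^s+\frac{m_*}{2\pi}\int\lambda^2\Big(\frac v{1+\varepsilon}\Big)e^{v/\tau}\frac{dv}{\sqrt v}.$$

Letting $\varepsilon\to0$ and minimizing in $z$, we get $R^*\le\rho_\tau(Q_*,m_*)$.

The limit $f_*$ need not have mass one, so it remains to check that $\rho_\tau(Q_*,m_*)\le P(\tau)$. If $Q_*m_*=0$, the left side is zero. Otherwise, note that $\rho_\tau$ is continuous on $(0,\infty)^2$, being nondecreasing in each argument and homogeneous of degree one. By Mazur's lemma, there are convex combinations $\bar f_i$ of $\{f_n:n\ge i\}$ which converge to $f_*$ strongly in $W^s$. They belong to $\mathcal F$ and satisfy $K-|\bar f_i|_s^2\to Q_*$ and $m(\bar f_i)\to m_*$. The claim follows. $\square$

### 5.6. A general lower bound

Let $\mathcal S$ be the set of functions $a$ on $[0,\infty)$ such that $y\mapsto a(|y|^2)$ is a Schwartz function on $\mathbb R^2$. Given a density $f_0$, the Fisher information in direction $h$ is

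$$\mathcal I(h)=\sum_k\alpha_k^2(h)/\alpha_k(f_0).$$

**Proposition 5.1.** *Let $f_0$ be a density in $W^s$, and let $a\in\mathcal S\setminus\{0\}$ satisfy $|a(x)|\le cx(1+x)^{-3}f_0(x)$. Let $\beta,\gamma$ be positive continuous functions on an interval $V=[v_-,v_+]\subset(0,\infty)$, with*

$$Q_0:=\frac{m(a^2)}{2\pi}\int_V\beta(v)\Big(\frac v2\Big)^s\frac{dv}{\sqrt v}<K-|f_0|_s^2.\tag{10}$$

*Let $U=U_n\to\infty$. Assume that, for large $n$ and all $w\in\mathbb L^2$ supported in $UV$,*

$$n\,\mathcal I(aHw)\le U^{s+1/2}\int\gamma(u/U)w^2(u)du.\tag{11}$$

*Then*

$$\liminf U^s\mathcal R(n,T)\ge\Sigma:=\frac{m(a^2)}{2\pi}\int_V\frac{\beta(v)}{1+\beta(v)\gamma(v)}\frac{dv}{\sqrt v}.$$

**Proof.** *Step 1: Laguerre coefficients of $a_u(x)=a(x)J_0(2\sqrt{ux})$.* We claim that, as $u\to\infty$ and for each $\eta>0$,

$$\sqrt u\,\|a_u\|^2\to\frac{m(a^2)}{2\pi},\qquad\sum_{k>(1+\eta)u/2}k^s\theta_k^2(a_u)=o(u^{s-1/2}).\tag{12}$$

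The first statement is (19). For the second, put $x=|y|^2$ with $y\in\mathbb R^2$. The operator $\mathcal A=-\Delta/4+|y|^2$ is symmetric on Schwartz functions, and $\mathcal A\varphi_k=(2k+1)\varphi_k$. If $-\Delta F/4=uF$, then

$$(\mathcal A-u)(bF)=(\mathcal Ab)F-\tfrac12\nabla b\cdot\nabla F.$$

This applies to $F=J_0(2\sqrt u|y|)$ and to all its derivatives. By induction, $(\mathcal A-u)^pa_u$ is a finite sum of derivatives of $J_0(2\sqrt u|y|)$ of order at most $p$, multiplied by Schwartz functions independent of $u$. For $u\ge1$, these derivatives are bounded by $cu^{p/2-1/4}|y|^{-1/2}$ (see Section 6). Consequently,

$$\sum_k(2k+1-u)^{2p}\theta_k^2(a_u)\le cu^{p-1/2}.$$

For $k>(1+\eta)u/2$ we have $2k+1-u\ge ck$. Taking an integer $p\ge s/2$, the sum in (12) is $O(u^{s-1/2-p})$, as required.

*Step 2: a Gaussian family.* Divide $V$ into $d$ equal intervals $V_i$ with midpoints $v_i$. Let $e_i$ be the indicator of $UV_i$, normalized in $\mathbb L^2$. For $\zeta\in\mathbb R^d$, set

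$$w_\zeta=U^{-s/2-1/4}\sum_i\sqrt{\beta(v_i)}\,\zeta_ie_i,\qquad h_\zeta=aHw_\zeta-\langle Ha,w_\zeta\rangle f_0=:\sum_i\zeta_ih_i,$$

and $f_\zeta=f_0+h_\zeta$. Note that $\int f_\zeta=1$. In Steps 2 and 3, $\zeta$ is standard Gaussian. By Bessel's inequality,

$$\mathbb E\langle Ha,w_\zeta\rangle^2\le cU^{-s-1/2}.\tag{13}$$

We have $aHe_i=|UV_i|^{-1/2}\int_{UV_i}a_udu$, and $u\mapsto a_u$ is continuous into $\mathcal S$, hence into $W^s$. So for fixed $n$, any continuous function $\phi$ on $V$ and any continuous seminorm $\mathsf p$ on $W^s$,

$$\sum_i\phi(v_i)\,\mathsf p^2(aHe_i)\longrightarrow U\int_V\phi(v)\,\mathsf p^2(a_{Uv})dv\qquad(d\to\infty).$$

Put $D_i=1+\beta(v_i)\gamma(v_i)$. By (12) and (13), if $d=d_n\to\infty$ fast enough, then

$$U^s\sum_i\frac{\|h_i\|^2}{D_i}\to\Sigma,\qquad\limsup\sum_i|h_i|_s^2\le Q_0,\qquad\sum_i\sum_{k>v_+U}k^s\theta_k^2(h_i)\to0.\tag{14}$$

*Step 3: the constraints.* We have $\|h_\zeta\|^2\le cU^{-s-1/2}|\zeta|^2$. With the last part of (14), this gives

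$$|h_\zeta|_s^2\le(v_+U)^s\|h_\zeta\|^2+o(1)|\zeta|^2=o(1)|\zeta|^2.$$

So $\zeta\mapsto|f_\zeta|_s$ has Lipschitz constant $o(1)$, and its variance tends to zero by the Gaussian Poincaré inequality. Moreover,

$$\limsup\mathbb E|f_\zeta|_s^2\le|f_0|_s^2+Q_0<K.$$

To control positivity, let $Y(x)=x(1+x)^{-3}Hw_\zeta(x)$. Then $|h_\zeta|\le M(\zeta)f_0$, where $M$ is the seminorm

$$M(\zeta)=c\sup_x|Y(x)|+|\langle Ha,w_\zeta\rangle|.$$

Bessel's inequality, $J_0'=-J_1$ and (20) give

$$\operatorname{Var}(Hw_\zeta(x))\le cU^{-s}x^{-1/2},\qquad\operatorname{Var}((Hw_\zeta)'(x))\le cU^{1-s}x^{-3/2}.$$

The centered Gaussian variables $Y(x)$ and $Y'(x)$ thus have standard deviations at most $cU^{-s/2}x^{3/4}(1+x)^{-3}$ and $cU^{(1-s)/2}x^{-1/4}$. As $Y(0)=0$, for $p>\max(2,1/s)$,

$$\mathbb E\sup|Y|^p\le p\int_0^\infty\mathbb E\big(|Y|^{p-1}|Y'|\big)dx\le cU^{(1-sp)/2}\to0.$$

With (13), we obtain $\mathbb EM(\zeta)\to0$. For a unit vector $y$, conditioning on $\zeta\cdot y$ and using Jensen's inequality gives $\mathbb EM(\zeta)\ge\sqrt{2/\pi}\,M(y)$. So $M$ also has Lipschitz constant $o(1)$.

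Fix $\varepsilon\in(0,1)$. Let $G$ be the set of points whose closed unit ball is contained in $\{\zeta:M(\zeta)\le\varepsilon,\ |f_\zeta|_s^2\le K\}$. We have shown that $\mathbb P(\zeta\in G)\to1$.

*Step 4: the van Trees argument.* Let $\chi=(1-\operatorname{dist}(\cdot,G))_+$. Take the prior density $\varpi$ proportional to $\chi^2$ times the standard Gaussian density. On its support, $f_\zeta\in\mathcal F$ and $f_\zeta\ge(1-\varepsilon)f_0$. Since $|\nabla\chi|\le1_{G^c}$ almost everywhere, the Fisher information of $\varpi$ in direction $y\in\mathbb R^d$ is

$$\frac{\mathbb E(2y\cdot\nabla\chi-\chi\,y\cdot\zeta)^2}{\mathbb E\chi^2}\le\frac{(1+2\sqrt{\mathbb P(G^c)})^2}{\mathbb P(G)}|y|^2=(1+o(1))|y|^2,$$

where the expectations are Gaussian.

We have $\mathcal I(h_y)=\mathcal I(aHw_y)-\langle Ha,w_y\rangle^2$. By (11), on the support of $\varpi$, the Fisher information of the sample in direction $y$ is therefore at most

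$$\frac{n\mathcal I(h_y)}{1-\varepsilon}\le\frac{1+o(1)}{1-\varepsilon}\sum_i\beta(v_i)\gamma(v_i)y_i^2.$$

Let $\mathcal L_\zeta$ be the likelihood, let $S=\nabla_\zeta\log(\varpi\mathcal L_\zeta)$, and let $\mathbb E_\varpi$ denote expectation under the joint law of $\zeta\sim\varpi$ and the data. The likelihood score is centered given $\zeta$, so the two informations add:

$$\mathbb E_\varpi(y\cdot S)^2\le\frac{1+o(1)}{1-\varepsilon}\sum_iD_iy_i^2\qquad\text{uniformly in }y.\tag{15}$$

Let $\hat f$ have finite maximal risk, and put $Z=\sum_iS_ih_i/D_i$. For each value of the data, $\mathcal L_\zeta$ is a polynomial in $\zeta$. The density $\varpi$ is Lipschitz, and it and its gradient have Gaussian decay. Integration by parts in $\zeta_i$ is thus valid, and gives

$$\mathbb E_\varpi\langle\hat f-f_\zeta,Z\rangle=\sum_i\|h_i\|^2/D_i.$$

Applying (15) with $y_i=h_i(x)/D_i$ and integrating in $x$, we also get

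$$\mathbb E_\varpi\|Z\|^2\le\frac{1+o(1)}{1-\varepsilon}\sum_i\|h_i\|^2/D_i.$$

By Cauchy–Schwarz, $\mathcal R(n,T)\ge(1-\varepsilon-o(1))\sum_i\|h_i\|^2/D_i$. Use (14) and let $\varepsilon\to0$. $\square$

### 5.7. Proof of Theorems 2.1 and 3.2: lower bounds

Let $G_k$ have the Gamma density $Tp_k$, with mean $(k+1)/T$ and variance $(k+1)/T^2$. Put $F_k=\mathbb Ef_0(G_k)=T\alpha_k(f_0)$, so that $\mathcal I(h)=\sum_kT\alpha_k^2(h)/F_k$.

**Case (A).** Let $U=T\Lambda$ and $q=s+3$. For a small $\eta>0$, take

$$f_0(x)=(1-\eta)e^{-x}+\eta(q-1)(1+x)^{-q},\qquad V=[1+2\eta,1+3\eta].$$

The function $(1+x)^{-q}$ belongs to $W^s$, since its images by $\mathcal A^j$, $j\le\lceil s/2\rceil$, are in $\mathbb L^2$. Hence $|f_0|_s=O(\eta)$.

Choose a nonzero $b\in C_c^\infty((0,1))$ with $\int b=0$, and let $a=Hb$. Then $a\in\mathcal S$ and $a(0)=0$, so $|a(x)|\le cx(1+x)^{-3}f_0(x)$.

Let $w$ be supported in $UV$, and let $h=aHw$. In the variable $y$, $H$ is a planar Fourier transform and turns products into convolutions. Thus $Hh(u)=0$ when $\sqrt u<\sqrt{(1+2\eta)U}-1$. For large $n$, this includes all $u\le(1+\eta)U$. By (3),

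$$\sum_kT\alpha_k^2(h)\le ce^{-(1+\eta)\Lambda}\|w\|^2.$$

Jensen's inequality gives $F_k\ge c(1+(k+1)/T)^{-q}$ and $T\alpha_k^2(h)\le\alpha_k(h^2)$. A Poisson variable $X$ with mean $Tx$ satisfies $\mathbb E(1+X)^r\le c_r(1+Tx)^r$. Since $a$ decreases rapidly, we get for each fixed $p>1$

$$\sum_kT\alpha_k^2(h)F_k^{-p}\le c\int h^2(x)(1+x+1/T)^{pq}dx\le c(1+1/T)^{pq}\|w\|^2.$$

Hölder's inequality now yields

$$\mathcal I(h)\le c(1+1/T)^qe^{-(1+\eta)(1-1/p)\Lambda}\|w\|^2.$$

Choose $p$ such that $(1+\eta)(1-1/p)>1$. For large $n$ we have $1/T\le\Lambda$, since $U\to\infty$. Hence $\mathcal I(h)\le e^{-\Lambda}\|w\|^2$ for large $n$, that is,

$$n\,\mathcal I(h)\le(U/\Lambda)^{s+1/2}\|w\|^2.$$

So (11) holds with any constant $\gamma>0$.

Take $\beta$ constant and such that $Q_0=(1-\eta)(K-|f_0|_s^2)$. Applying Proposition 5.1 and letting $\gamma\to0$, we find

$$\liminf U^s\mathcal R(n,T)\ge\Big(\frac2{1+3\eta}\Big)^s(1-\eta)(K-|f_0|_s^2).$$

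The right side tends to $2^sK$ as $\eta\to0$. This proves (A). It also completes the proof of Theorem 2.1, where $\Lambda\sim\log n$.

**Case (B).** Let $U=\nu$, so that $U^{s+1/2}=n$. First let $f_0$ be a density which is continuous and positive on $[0,\infty)$, with $Q:=K-|f_0|_s^2>0$. Take a nonzero $a\in C_c^\infty((0,x_0))$, for some $x_0$, with $a^2\le f_0$. We claim that

$$\varepsilon_T:=\sup_k\frac{\operatorname{Var}(a(G_k))}{F_k}\longrightarrow0\qquad(T\to\infty).\tag{16}$$

If $k\le3x_0T$ and $T\ge1$, then $\operatorname{Var}(a(G_k))\le\|a'\|_\infty^2(k+1)/T^2\le c/T$. Also $F_k\ge c$, because $\mathbb P(G_k\le6x_0+2)\ge1/2$.

If $k>3x_0T$, then $(\log p_k)'\ge T/2$ on $(0,2x_0]$. So $p_k(x)\le e^{-Tx_0/2}p_k(x+x_0)$ for $x\le x_0$, and

$$\mathbb Ea^2(G_k)\le ce^{-Tx_0/2}\,\mathbb P(x_0\le G_k\le2x_0)\le ce^{-Tx_0/2}F_k.$$

This proves (16).

Let $\phi=Hw$ and $\bar a_k=\mathbb Ea(G_k)$. Write $\alpha_k(a\phi)=\bar a_k\alpha_k(\phi)+\alpha_k((a-\bar a_k)\phi)$. By Cauchy–Schwarz,

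$$\bar a_k^2\le F_k,\qquad T\alpha_k^2((a-\bar a_k)\phi)\le\operatorname{Var}(a(G_k))\,\alpha_k(\phi^2).$$

The triangle inequality and (3) give

$$\mathcal I(aHw)^{1/2}\le\Big(\int e^{-u/T}w^2(u)du\Big)^{1/2}+\sqrt{\varepsilon_T}\,\|w\|.$$

Hence (11) holds on any $V$ with $\gamma(v)=(1+\eta)e^{-v/\tau}$, for any $\eta>0$.

For $0<v<z$, put $\lambda(v)=1-(v/z)^{s/2}$ and $\beta(v)=e^{v/\tau}\lambda(v)/(1-\lambda(v))$. Choose $z$ such that

$$\frac{m(f_0)}{2\pi}\int_0^z\beta(v)\Big(\frac v2\Big)^s\frac{dv}{\sqrt v}=Q.\tag{17}$$

This is possible because the left side increases continuously from $0$ to $\infty$ with $z$. Condition (10) then holds on $V=[\eta,z-\eta]$. Apply Proposition 5.1, let $\eta\to0$, and then choose $a$ with $m(a^2)$ arbitrarily close to $m(f_0)$. We obtain

$$\begin{aligned}\liminf\nu^s\mathcal R(n,T)&\ge\frac{m(f_0)}{2\pi}\int_0^z\lambda(v)e^{v/\tau}\frac{dv}{\sqrt v}\\&=Q\Big(\frac2z\Big)^s+\frac{m(f_0)}{2\pi}\int_0^z\lambda^2(v)e^{v/\tau}\frac{dv}{\sqrt v}\ \ge\ \rho_\tau(Q,m(f_0)).\end{aligned}$$

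The equality follows from (17) and $\beta(v)(v/z)^s=e^{v/\tau}\lambda(v)(1-\lambda(v))$.

It remains to remove the restrictions on $f_0$. Let $f\in\mathcal F$. We may assume $|f|_s^2<K$, since $\rho_\tau(0,m)=0$. For $0<r<1$, the function $f^{[r]}=\sum_kr^k\theta_k(f)\varphi_k$ is continuous on $[0,\infty)$, and it is positive by the Hille–Hardy formula. As $r\to1$, it converges to $f$ in $W^s$. We have $\int\varphi_k=(-1)^k\sqrt2$ and $\int|\varphi_k|\le\|(1+x)\varphi_k\|\le2k+2$, so termwise integration gives

$$\int f^{[r]}=\sqrt2\sum_k(-r)^k\theta_k(f)=\frac2{1+r}\int f(x)e^{-x(1-r)/(1+r)}dx\longrightarrow1.$$

Apply the previous bound to $f_0=f^{[r]}/\int f^{[r]}$, along a sequence $r\to1$ for which $f^{[r]}\to f$ almost everywhere. Fatou's lemma gives $\liminf m(f_0)\ge m(f)$. By continuity and monotonicity of $\rho_\tau$,

$$\liminf\nu^s\mathcal R(n,T)\ge\rho_\tau(K-|f|_s^2,m(f)).$$

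Taking the supremum over $f$ proves (B). $\square$

### 5.8. Proof of Corollary 3.1

Every sequence with $T\log n\to\infty$ has a subsequence satisfying (A) or (B). This gives the sufficiency and the uniform statement.

For necessity, note that $\mathcal R(n,T)$ is nonincreasing in $T$. Indeed, binomial thinning produces counts at any shorter time, and randomization cannot improve the risk for a convex loss. Suppose that $\mathcal R(n,T_n)\to0$ along a subsequence on which $T_n\log n$ is bounded. Choose $A_n\to\infty$ with $A_n\le\log n$ and $A_n^s\mathcal R(n,T_n)\to0$. By Theorem 2.1, for large $n$,

$$\mathcal R(n,T_n)\ge\mathcal R(n,A_n/\log n)\sim K(2/A_n)^s,$$

which is a contradiction. $\square$

## 6. APPENDIX

### 6.1. Laguerre and Bessel functions

For the classical formulas below, see Szegő (1975, Chapters 1, 5 and 7) and Watson (1944). We have $|L_k(t)|\le e^{t/2}$ for $t\ge0$, and

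$$\sum_ke^{-\mu}\frac{\mu^k}{k!}L_k(t)=J_0(2\sqrt{\mu t}),\qquad\int_0^\infty e^{-x}\frac{x^k}{k!}J_0(2\sqrt{tx})dx=e^{-t}L_k(t).\tag{18}$$

For $|r|<1$, $\sum_kr^k\varphi_k(x)=\frac{\sqrt2}{1-r}e^{-x(1+r)/(1-r)}$. For $0<r<1$, the Hille–Hardy formula reads

$$\sum_kr^k\varphi_k(x)\varphi_k(x')=\frac2{1-r}e^{-(x+x')\frac{1+r}{1-r}}I_0\Big(\frac{4\sqrt{rxx'}}{1-r}\Big)>0,$$

where $I_0$ is the modified Bessel function.

Each kernel $J_j(2\sqrt{ux})$ defines a unitary operator on $\mathbb L^2$. For $j=0$,

$$Hh(|\xi|^2)=\pi^{-1}\int_{\mathbb R^2}h(|y|^2)e^{-2i\xi\cdot y}dy,$$

so $H\mathcal S=\mathcal S$. Every derivative of $y\mapsto J_0(|y|)$ is the Fourier transform of a polynomial times arc length on the unit circle. It is therefore a finite combination of functions $J_j(|y|)e^{ij\arg y}$, and is bounded by $c|y|^{-1/2}$.

For fixed $j$, the function $tJ_j^2(t)-(1+(-1)^j\sin2t)/\pi$ is bounded on $(0,\infty)$ and tends to zero at infinity. If $\int|\phi(v)|v^{-1/2}dv<\infty$, dominated convergence and the Riemann–Lebesgue lemma give

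$$\lim_{t\to\infty}\sqrt t\int\phi(v)J_j^2(2\sqrt{tv})dv=\frac1{2\pi}\int\phi(v)\frac{dv}{\sqrt v}.\tag{19}$$

The recurrence relations imply $t(J_{j-1}^2-J_{j+1}^2)=2j(J_j^2)'$ for $j\ge1$. So $\int_0^ztJ_j^2(t)dt$ does not increase when $j$ is replaced by $j+2$. As $tJ_0^2(t)$ and $tJ_1^2(t)$ are bounded, there is an absolute constant $c$ such that

$$\int_0^bJ_j^2(2\sqrt{ux})du\le c\sqrt{b/x}\qquad(j\ge0,\ b>0,\ x>0).\tag{20}$$

### 6.2. A useful inequality

Let $Y_1,\dots,Y_N$ be i.i.d. centered variables in a separable Hilbert space, with $\|Y_1\|\le M$ and $\mathbb E\|Y_1\|^2\le v$. Bernstein's inequality in Hilbert spaces (see Pinelis (1994), Section 3) gives, for $y>0$,

$$\mathbb P\Big(\Big\|\frac1N\sum_{j=1}^NY_j\Big\|>\sqrt{\frac{2vy}N}+\frac{2My}N\Big)\le2e^{-y}.\tag{21}$$
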